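# Rapid Mixing of Structure MCMC and the Minimal I-MAP Walk on Random Faithful DAG Models at Large Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian structure discovery relies on Markov chains that change a directed acyclic graph (DAG) locally. Working with minimal I-MAPs makes one iteration cheap whatever the indegree of the true DAG. For the number of iterations, the closest existing guarantee concerns a different sampler and allows at most logarithmic degrees. We prove a bound with no degree restriction for two chains: ordinary structure MCMC, and a version of minimal I-MAP MCMC whose states are the minimal I-MAPs themselves. We assume faithfulness and enough data for single-arrow Bayes factors to be decisive, so that the posterior concentrates on the true Markov equivalence class. For every true DAG $G^*$ on $p$ vertices and every score-equivalent posterior of this kind, both chains have relaxation time at most $10p^6N(G^*)$, where $N(G^*)$ is an explicit weighted count of coincidences among the true parent sets. For an Erdős–Rényi DAG with any edge probability up to $1/2$, this count is polynomial with high probability, even when indegrees are linear in $p$. We give explicit sufficient sample sizes for the Gaussian BGe posterior. They depend on the strong-faithfulness margin and need not be polynomial in $p$.

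## 1. Introduction

A Bayesian network describes the dependencies among $p$ variables by a directed acyclic graph (DAG). A Bayesian analysis of its structure requires averages over a posterior on super-exponentially many graphs, and these are usually computed by Markov chain Monte Carlo (MCMC). The oldest sampler, *structure MCMC*, adds, deletes or reverses one arrow at a time (Madigan & York, 1995; Giudici & Castelo, 2003). Its reputation for slow mixing led Friedman & Koller (2003) to sample orders of the vertices instead, at a cost per iteration that is exponential in the indegree.

Agrawal, Broderick & Uhler (2018) removed that cost. Their *minimal I-MAP MCMC* represents each order by the sparsest compatible DAG, and an iteration takes polynomial time at any indegree. They supported fast mixing by an example and by experiments, which leaves open whether the exponential cost has simply moved into the number of iterations. There is reason to fear that it has. A wrong order can produce a nearly complete graph, whose Markov equivalence class is an exponentially large plateau of the posterior. Zhou & Chang (2023) proved rapid mixing for a sampler that moves between whole equivalence classes, with degrees at most logarithmic in $p$. They identified the size of the classes as the obstacle to analyzing structure MCMC.

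In this paper we show that, for a typical true DAG, these plateaus are crossed in polynomial time however large they are. We work under faithfulness, with a sample large enough that single-arrow Bayes factors are decisive. In this regime we bound the relaxation time of structure MCMC and of the Metropolis walk on minimal I-MAPs. For score-equivalent posteriors the bound is polynomial for almost every Erdős–Rényi DAG, uniformly over edge probabilities up to $1/2$. It is also polynomial for all polytrees and all triangle-free DAGs of bounded indegree. To our knowledge these are the first such guarantees for either chain on DAGs of this generality.

The proof rests on a way of sorting a permutation: repeatedly move the *rightmost* true sink to the end. This only ever reverses covered arrows. We then discard every reversal that is not needed for the first deletion of an arrow. What remains leaves a rigid pattern in the true DAG, which we call a ladder. Counting ladders bounds the congestion of the chain, so we never need to count the members of an incorrect equivalence class.

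Section 2 defines the samplers and reviews earlier guarantees. Section 3 states the general bound and evaluates it for random DAGs. Section 4 describes the sorting procedure. Section 5 treats Gaussian data and shows that keeping permutations as states can be exponentially slower. Proofs are in Appendix B.

## 2. Preliminaries and Related Work

### 2.1. Bayesian Networks and Minimal I-MAPs

All DAGs have vertex set $[p]$ with $p\ge2$. We write $\mathrm{Pa}_H(j)$ for the parents of $j$ in $H$, $|H|$ for the number of arrows, and $[H]$ for the Markov equivalence class. A *v-structure* is a pair of arrows $i\to j\leftarrow k$ with $i,k$ nonadjacent. An arrow $i\to j$ is *covered* if $\mathrm{Pa}_H(j)=\mathrm{Pa}_H(i)\cup\{i\}$.

Throughout, the distribution is Markov and faithful to a DAG $G^*$. Thus the conditional independence (CI) statement $i\perp j\mid S$ means d-separation in $G^*$. Without a subscript, $\mathrm{Pa}$ and $\mathrm{An}$ denote parents and ancestors in $G^*$, with $S\subseteq\mathrm{An}(S)$. A DAG is an *I-MAP* if the distribution is Markov to it. We use four standard facts.

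- **(F1)** $i\perp j\mid S$ if and only if $S$ separates $i$ from $j$ in the moral graph of $G^*[\mathrm{An}(S\cup\{i,j\})]$. The relation $\perp$ satisfies the graphoid axioms and composition. A DAG is an I-MAP exactly when each vertex is independent of its other nondescendants given its parents (Pearl, 1988; Lauritzen, 1996).
- **(F2)** Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990).
- **(F3)** Reversing an arrow gives an equivalent DAG exactly when the arrow is covered. Equivalent DAGs are joined by a sequence of covered reversals, one for each arrow on which they differ (Chickering, 1995).
- **(F4)** The edges whose direction varies within a class form connected components, the *chain components*. Every edge between two vertices of one chain component varies in direction. The members of the class are obtained by orienting each chain component independently, without cycles or v-structures (Andersson et al., 1997).

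For a permutation $\pi$, the *minimal I-MAP* $G_\pi$ contains $i\to j$ when $i$ precedes $j$ and the two are dependent given all other predecessors of $j$. It is an I-MAP (Pearl, 1988). Let $d^*$ be the largest indegree in any $G_\pi$. Even for a star with arrows pointing outwards, $d^*=p-1$.

Call an arrow $i\to j$ of a DAG $H$ *redundant* if $i\perp j\mid \mathrm{Pa}_H(j)\setminus\{i\}$. To *prune* $H$ is to delete all its redundant arrows. The next lemma is standard, and Appendix B.1 includes a proof.

**Lemma 2.1.** *If $H$ is an I-MAP with topological order $\pi$, then pruning $H$ gives $G_\pi$.*

So the minimal I-MAPs are the I-MAPs without redundant arrows, and they include every member of $[G^*]$. Applying the lemma to the graphs between $G_\pi$ and $H$ shows that pruning can be done one redundant arrow at a time.

### 2.2. Two Samplers

Each sampler has a state space $\Omega$, a symmetric neighbor relation with at most $p^2$ neighbors per state, and a positive target distribution $\mu$. From $H$ it proposes each neighbor $H'$ with probability $1/(2p^2)$ and accepts with probability $\min\{1,\mu(H')/\mu(H)\}$. Otherwise it stays at $H$.

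In **structure MCMC**, $\Omega$ is the set of all DAGs. Neighbors differ by adding, deleting or reversing one arrow.

In the **minimal I-MAP walk**, $\Omega$ is the set of minimal I-MAPs. Distinct graphs $G_\pi$ and $G_\sigma$ are neighbors if $\pi$ and $\sigma$ differ by an adjacent transposition. This is the edge graph of the DAG associahedron (Mohammadi et al., 2018).

The walk does not need to store a permutation. By Lemma 2.1, transposing two consecutive vertices that are nonadjacent in $H=G_\pi$ changes nothing. The ends of an arrow $a\to b$ are consecutive in some topological order exactly when no other directed path leads from $a$ to $b$. In that case put $U=(\mathrm{Pa}_H(a)\cup\mathrm{Pa}_H(b))\setminus\{a\}$, give $b$ the parents $U$, and give $a$ the parents $U\cup\{b\}$. This is an I-MAP by (F3), so pruning it yields the neighbor. The neighbor contains $b\to a$, because the same CI statement decides this pair in both orders. Hence neighbors correspond one-to-one to such arrows, and each CI test involves at most $2d^*+1$ variables.

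Agrawal et al. (2018) suggest restricting to transpositions along arrows as a speed-up. Their main algorithm keeps permutations as states. By Lemma 2.1, that multiplies the stationary weight of each minimal I-MAP by its number of topological orders. The walk above has no such factor.

The relaxation time $t_{\rm rel}$ is the inverse spectral gap. Both chains are lazy and reversible. From a state $H$ they are therefore within $\varepsilon$ of $\mu$ in total variation after

$$\Big\lceil t_{\rm rel}\,\log\frac1{\varepsilon\,\mu(H)}\Big\rceil\tag{1}$$

steps (Levin & Peres, 2017, Chapter 12).

### 2.3. Earlier Guarantees

Chickering's (2002) proof of Meek's conjecture shows that covered reversals and deletions lead from any I-MAP to $G^*$. Solus et al. (2021) used it to prove consistency of greedy search over minimal I-MAPs. These results show that every incorrect plateau has an exit, but not that a walk finds one quickly. Even within one class, the walk by covered reversals can mix exponentially slowly (Bernstein & Tetali, 2017), so a mixing bound must depend on $G^*$.

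The closest result is that of Zhou & Chang (2023), who extend the canonical path analysis of Yang et al. (2016) to a sampler on equivalence classes. Their theorem permits fewer observations than variables. Like ours, it concerns a posterior concentrated on the true class. Its degree bound must accommodate the minimal I-MAPs of $G^*$, which excludes outward stars as well as dense graphs. Purpose-built point estimators have polynomial guarantees under other structural conditions (Chickering & Meek, 2015; Franquesa Monés et al., 2026), but these do not concern the samplers studied here.

## 3. Mixing without Degree Bounds

Our bound is expressed through two kinds of coincidence among the parent sets of $G^*$.

A vertex is *loose* if one of its parents is adjacent to all of its other parents. Equivalently, some arrow into it lies in no v-structure. Keep only the arrows of $G^*$ that point into loose vertices. The connected components of the resulting graph, including isolated vertices, are the *patches*. Write $C(c)$ for the patch containing $c$. A patch is a *tree patch* if each of its loose vertices has exactly one parent, in which case it is a tree. If the patch $C$ has $|C|$ vertices and $e(C)$ arrows, set

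$$m(C)=\begin{cases}|C|&\text{for a tree patch},\\ 2^{e(C)}&\text{otherwise},\end{cases}\qquad \omega(C)=m(C)\sum_{r\in C}\big(1+|\mathrm{Pa}(r)|\big).$$

A *ladder* is a sequence of distinct vertices $(c_1,\dots,c_h)$ for which there are sets $\emptyset\ne S_1\subsetneq\dots\subsetneq S_{h-1}$ with

$$\mathrm{Pa}(c_i)\cap\mathrm{Pa}(c_j)=S_i\qquad\text{for all }i<j.$$

Sequences of length zero or one are ladders, and so is every subsequence of a ladder. Define

$$N=N(G^*)=\sum_{\text{ladders }(c_1,\dots,c_h)}\ \prod_{i=1}^h\omega\big(C(c_i)\big).$$

This quantity depends only on $G^*$ and makes no reference to its I-MAPs.

**Assumptions 3.1.** For some $W\ge1$ and $K\ge4p^4N$:

- (a) The distribution is Markov and faithful to $G^*$, and any CI tests used by the sampler are correct.
- (b) $\mu(H)\propto\psi(H)\phi(H)$ on $\Omega$, where $\psi$ is a positive function on DAGs that is constant on equivalence classes, and $1\le\phi\le W$.
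- (c) Deleting a redundant arrow from a DAG multiplies $\psi$ by at least $K$.
- (d) Deleting any other arrow divides $\psi$ by at least $K$.

For the minimal I-MAP walk we do not require (d), and we require (c) only for DAGs of indegree at most $d^*$.

Typically $\psi$ is the marginal likelihood times a sparsity prior. The factor $\phi$ can hold further prior information, such as knowledge about paths, and need not factor over the vertices. Appendix A discusses the assumptions.

**Theorem 3.2.** *Under Assumptions 3.1, structure MCMC and the minimal I-MAP walk each satisfy*

$$t_{\rm rel}\le 10\,W p^6\,N(G^*),\qquad \mu\big(\Omega\setminus[G^*]\big)\le \frac{Wp^4N(G^*)}{K}.$$

The proof is in Appendix B.4, and its main ingredient is Lemma 4.2 below. Our second theorem shows that $N$ is typically polynomial. Let $\mathcal G(p,q)$ be the random DAG that contains each arrow $i\to j$, $i<j$, independently with probability $q$. Neither sampler uses the labels of the vertices.

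**Theorem 3.3.** *Let $G^*\sim\mathcal G(p,q)$. Uniformly over $0<q\le1/2$, with probability $1-O(1/\log\log p)$,*

$$N(G^*)\le p^{32}.$$

*For fixed $q$, the bound improves to $p^{4+o(1)}$.*

The proof is in Appendix B.5. We have not optimized the exponents. At $q=1/2$, where the maximum indegree is about $p/2$, the two theorems give $t_{\rm rel}\le Wp^{10+o(1)}$ under Assumptions 3.1.

**Example 3.1.** Suppose the skeleton of $G^*$ has no triangle and no two vertices share more than $t$ parents. Every patch is then a tree patch, so $\omega\le p^3$. A ladder has length at most $t+1$, because $|S_{h-1}|\ge h-1$. Hence $N\le2p^{4t+4}$. Taking $t=1$ covers all polytrees and all DAGs of girth at least five, whatever their degrees. Taking $t=k$ covers all triangle-free DAGs of indegree at most $k$.

## 4. Leaving a Plateau by Sorting

We first identify transpositions that cannot enlarge a minimal I-MAP.

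**Lemma 4.1.** *Let $v$ immediately precede $w$ in $\pi$, and let $T$ consist of $v$ and its predecessors. Suppose that $w\in\mathrm{An}(T)$ and that $v$ is a sink of $G^*[\mathrm{An}(T)]$. Then in $G_\pi$ either $v$ and $w$ are nonadjacent or $v\to w$ is covered.*

The proof is in Appendix B.2. The following procedure uses $G^*$ and serves only the analysis.

> **Algorithm 1: Sink Sort**
>
> **Input:** a permutation $\pi$. Set $R=[p]$.
>
> While $R\neq\emptyset$, perform one *stage*:
> 1. Let $v$ be the sink of $G^*[R]$ that comes last in the current permutation.
> 2. Move $v$ rightwards by adjacent transpositions until it is the last element of $R$.
> 3. Remove $v$ from $R$.

The set $R$ is always ancestral in $G^*$ and occupies the first $|R|$ positions. During a stage, $v$ and its predecessors include every sink of $G^*[R]$, so their set of ancestors is exactly $R$. Lemma 4.1 therefore applies to every transposition. By Lemma 2.1, each transposition either leaves the minimal I-MAP unchanged, or reverses a covered arrow and prunes the result. The final permutation is a topological order of $G^*$, so the final graph is $G^*$.

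This gives a short proof that covered reversals and deletions lead from any I-MAP to $G^*$. That statement is due to Chickering (2002), and Peña (2011) proved it by another reordering argument. Elimination of sinks also underlies the search of Squires et al. (2020). We need this particular schedule because a subsequence of it has low congestion.

**Lemma 4.2.** *To each minimal I-MAP $H\notin[G^*]$ one can assign a sequence of DAGs $H=Y_0,Y_1,\dots,Y_k$, called its route, such that:*

1. *each step reverses a covered arrow, and no edge is reversed twice;*
2. *$Y_0,\dots,Y_{k-1}$ are minimal I-MAPs, and $Y_k$ has a redundant arrow;*
3. *every DAG lies on at most $(p^2-p+1)N(G^*)$ routes.*

The proof is in Appendix B.3. We stop Algorithm 1 when it first prunes an arrow, and keep only the reversals that are connected to the last one through shared vertices. Following the encoding method of Jerrum & Sinclair (1989), we then recover $H$ from any graph on its route together with a short code.

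## 5. Consequences for Bayesian Structure Discovery

Let the data be $n$ independent draws from $\mathcal N(0,\Sigma)$, Markov and faithful to $G^*$. Suppose the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and every nonzero partial correlation has absolute value at least $r^*$. As in Agrawal et al. (2018), take

$$\psi(H)=e^{-\gamma|H|}\,\mathbb P(\text{data}\mid H)$$

with the BGe marginal likelihood (Geiger & Heckerman, 2002; Kuipers et al., 2014). For definiteness we use known mean zero, identity scale matrix and $p+2$ degrees of freedom. A CI test declares dependence when the sample partial correlation exceeds $r^*/2$ in absolute value.

Set $s=p$. For the minimal I-MAP walk one may instead take $s=\min\{p,2d^*+1\}$. Put

$$u=s\log(ep/s),\qquad \lambda=\gamma+\tfrac12\log n.$$

**Proposition 5.1.** *There is an absolute constant $C_0$ with the following property. Let $K\ge4p^4N$ and $1\le\phi\le W$, and suppose*

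$$n\ge\kappa^2,\qquad C_0\big(u+\log(\kappa K)\big)\le\lambda\le n(r^*)^2/C_0.\tag{2}$$

*With probability at least $1-2e^{-u}$, Assumptions 3.1 hold and every I-MAP $H\in\Omega$ satisfies $\log(1/\mu(H))\le2p^2\lambda+\log W$. For structure MCMC, on the same event every DAG satisfies $\log(1/\mu(H))\le C_0p^2n\log(2\kappa)+\log W$.*

The proof is in Appendix B.6. Some $\gamma$ satisfies (2) once $n\ge\kappa^2$ and $n\ge C_0^2(u+\log(\kappa K))/(r^*)^2$. For any fixed $\gamma$, condition (2) holds for all large $n$. Taking $s=p$, $\phi=1$ and $K=p^{40}$, and combining Theorems 3.2 and 3.3 with (1), gives the following.

**Corollary 5.2.** *Let $G^*\sim\mathcal G(p,q)$ with $q=q(p)\le1/2$. With probability $1-o(1)$, the following holds for every nondegenerate centered Gaussian distribution that is Markov and faithful to $G^*$, every $\gamma$, and all $n$ beyond a threshold depending on these choices. With probability at least $1-2e^{-p}$ over the data, both chains come within $\varepsilon$ of their targets in*

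$$O\big(p^{38}\,(p^2\log n+\log(1/\varepsilon))\big)$$

*steps from any I-MAP in their state space. The target of the minimal I-MAP walk is within $p^{-4}$ of the full posterior in total variation.*

The last claim holds because that target is the posterior conditioned on a set containing $[G^*]$. The corollary covers every starting state of the minimal I-MAP walk. For structure MCMC it covers, for example, any complete DAG. Given the sample covariance, a step of either chain takes $O(p^3)$ arithmetic operations.

There is also a consequence for sparsest-permutation search with a CI oracle. The score $\psi(H)=p^{-40|H|}$ satisfies (c) with $K=p^{40}$, and every state has $\log(1/\mu(H))=O(p^2\log p)$. So for the random DAGs above, the minimal I-MAP walk with this score reaches $[G^*]$ from any start in polynomially many steps, with probability $1-o(1)$.

The next example shows why we use graphs, rather than permutations, as states.

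**Example 5.1.** Let $G^*$ consist of $a\to c_1\leftarrow b$ and the path $c_1\to\dots\to c_{p-2}$. Take $\psi(H)=e^{-\gamma|H|}$ with $e^\gamma\ge p!$. By Example 3.1 with $t=0$, the minimal I-MAP walk has $t_{\rm rel}\le20p^{10}$ for large $p$.

Now consider any Metropolis chain on permutations with a symmetric proposal and weights $\psi(G_\pi)$. Exactly two permutations give $p-1$ arrows, and the rest give at least $p$. Let $A$ be the set of the rest. It has stationary probability at most $1/2$, and the unnormalized flow across its boundary is at most $2e^{-\gamma p}$.

There are $2^{p-3}$ ways to list the $c_i$ so that every prefix is an interval of the path. Append $a,b$ to such a list. The result is a topological order of a DAG equivalent to $G^*$ plus the arrow $a\to b$, so it gives exactly $p$ arrows. Hence $A$ has weight at least $2^{p-3}e^{-\gamma p}$. Using the indicator of $A$ as a test function gives $t_{\rm rel}\ge2^{p-5}$.

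## 6. Concluding Remarks

Under faithfulness and at large sample sizes, neither high indegree nor huge incorrect equivalence classes are enough to make structure MCMC or the minimal I-MAP walk slow. For score-equivalent posteriors, a superpolynomial relaxation time requires long ladders or large non-tree patches in the true DAG. Erdős–Rényi DAGs have too few of either.

Two questions remain. We do not know whether a comparable guarantee holds for random DAGs at polynomial sample sizes, where weak dependencies are missed and transpositions that are neutral in the population can change the score. Also, $N(G^*)$ gives only an upper bound, and it would be useful to characterize exactly the DAGs on which these chains are fast.

## References

- Agrawal, R., Broderick, T., and Uhler, C. Minimal I-MAP MCMC for scalable structure discovery in causal DAG models. *ICML*, 2018. arXiv:1803.05554.
- Andersson, S. A., Madigan, D., and Perlman, M. D. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25, 1997.
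- Bernstein, M. and Tetali, P. On sampling graphical Markov models. arXiv:1705.09717, 2017.
- Chickering, D. M. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- Chickering, D. M. Optimal structure identification with greedy search. *JMLR*, 3, 2002.
- Chickering, D. M. and Meek, C. Selective greedy equivalence search: finding optimal Bayesian networks using a polynomial number of score evaluations. *UAI*, 2015.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- Franquesa Monés, M., Zhang, J., and Uhler, C. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.
- Friedman, N. and Koller, D. Being Bayesian about network structure. *Machine Learning*, 50, 2003.
- Geiger, D. and Heckerman, D. Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics*, 30, 2002.
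- Giudici, P. and Castelo, R. Improving Markov chain Monte Carlo model search for data mining. *Machine Learning*, 50, 2003.
- Jerrum, M. and Sinclair, A. Approximating the permanent. *SIAM Journal on Computing*, 18, 1989.
- Kuipers, J., Moffa, G., and Heckerman, D. Addendum on the scoring of Gaussian directed acyclic graphical models. *Annals of Statistics*, 42, 2014.
- Lauritzen, S. L. *Graphical Models*. Oxford University Press, 1996.
- Levin, D. A. and Peres, Y. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
- Madigan, D. and York, J. Bayesian graphical models for discrete data. *International Statistical Review*, 63, 1995.
- Mohammadi, F., Uhler, C., Wang, C., and Yu, J. Generalized permutohedra from probabilistic graphical models. *SIAM Journal on Discrete Mathematics*, 32, 2018.
- Pearl, J. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
- Peña, J. M. Finding consensus Bayesian network structures. *JAIR*, 42, 2011.
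- Solus, L., Wang, Y., and Uhler, C. Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika*, 108, 2021.
- Squires, C., Amaniampong, J., and Uhler, C. Efficient permutation discovery in causal DAGs. arXiv:2011.03610, 2020.
- Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 2013.
- Verma, T. and Pearl, J. Equivalence and synthesis of causal models. *UAI*, 1990.
- Yang, Y., Wainwright, M. J., and Jordan, M. I. On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics*, 44, 2016.
- Zhou, Q. and Chang, H. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Annals of Statistics*, 51, 2023. arXiv:2101.04084.

## A. Discussion of the Assumptions

Assumptions 3.1(c) and (d) are a quantitative form of the local consistency of Chickering (2002). They do not require Gaussian data. For a fixed faithful distribution, they eventually hold for any score-equivalent criterion whose single-arrow Bayes factors diverge in the correct direction. They force the posterior onto $[G^*]$, so the uncertainty that remains is essentially that among Markov equivalent DAGs.

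The margin $r^*$ in Proposition 5.1 also governs the approximation theorem of Agrawal et al. (2018). It can be extremely small in large graphs (Uhler et al., 2013), and we do not claim that polynomially many observations suffice for random DAGs. The bound on the relaxation time does not involve $n$, and the step count in Corollary 5.2 involves it only through $\log n$.

## B. Proofs

### B.1. Proof of Lemma 2.1

Let $P$ be the set of predecessors of $j$ and let $S=\mathrm{Pa}_H(j)$, so that $j\perp P\setminus S\mid S$. For $i\in P\setminus S$, weak union gives $j\perp i\mid P\setminus\{i\}$. For $i\in S$, consider the statement

$$j\perp (P\setminus S)\cup\{i\}\mid S\setminus\{i\}.$$

It follows from $j\perp i\mid S\setminus\{i\}$ by contraction, and from $j\perp i\mid P\setminus\{i\}$ by intersection. It implies both, by decomposition and weak union. So $i\to j$ is redundant in $H$ exactly when it is absent from $G_\pi$. ∎

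### B.2. Proof of Lemma 4.1

Let $\mathcal M$ be the moral graph of $G^*[\mathrm{An}(T)]$, and note that $\mathrm{An}(T\cup\{w\})=\mathrm{An}(T)$. By (F1):

- $x\in T\setminus\{v\}$ is a parent of $v$ in $G_\pi$ exactly when $\mathcal M$ has an $x$–$v$ path with interior outside $T$;
- $x\in T$ is a parent of $w$ in $G_\pi$ exactly when $\mathcal M$ has an $x$–$w$ path with interior outside $T$.

Suppose $G_\pi$ contains $v\to w$, witnessed by a path $\alpha$. Let $x\in T\setminus\{v\}$.

If $x$ is a parent of $w$, join its witnessing path to $\alpha$. This gives a walk from $x$ to $v$ with interior outside $T$, so $x$ is a parent of $v$.

If $x$ is a parent of $v$, joining its path to $\alpha$ gives a walk from $x$ to $w$ whose interior meets $T$ only once, at $v$. Since $v$ is a sink, its neighbors in $\mathcal M$ are its parents in $G^*$, and these are pairwise adjacent in $\mathcal M$. The vertices before and after $v$ on the walk are thus equal or adjacent, and $v$ can be bypassed. So $x$ is a parent of $w$. ∎

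### B.3. Proof of Lemma 4.2

**Step 1: the first pruning.** Fix a topological order of $H$ and run Algorithm 1 on it. Since $H\notin[G^*]$, some reversal creates a redundant arrow. Consider the stage containing the first such reversal. Let $R$ and $v$ belong to this stage, let $D=[p]\setminus R$, and let $H'$ be the minimal I-MAP at its start. Then $H'$ is equivalent to $H$. By (F2) they have the same skeleton and v-structures, which we use repeatedly. Adjacency below refers to this common skeleton.

Each $c\in D$ is a sink of the ancestral set formed by $c$ and its predecessors, so $\mathrm{Pa}_{H'}(c)=\mathrm{Pa}(c)$. Neither $H'$ nor $G^*$ has an arrow from $D$ to $R$. Hence $H'$ and $G^*$ have the same arrows incident to $D$.

Let $F$ be the set of arrows of $H'$ that point the other way in $H$. Algorithm 1 transposes each pair at most once, so the earlier reversals correspond one-to-one to the arrows of $F$. Each of these has its head in $D$. Consequently:

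- $F$ is a set of arrows of $G^*$;
- $H$ and $H'$ agree on $R$;
- every arrow of $H$ from $D$ to $R$ is the reverse of an arrow of $F$.

Let the current stage reverse $v\to w_1,\dots,v\to w_t$ in this order, with the last reversal creating the redundancy. Put $w_0=v$, $Q=\{w_0,\dots,w_t\}$ and $Z=\mathrm{Pa}_{H'}(v)$. Just before the $i$th reversal, $v$ has parents $Z\cup\{w_1,\dots,w_{i-1}\}$, and $w_i$ still has its parents from $H'$. The arrow is covered, so

$$\mathrm{Pa}_{H'}(w_i)=Z\cup\{w_0,\dots,w_{i-1}\}\subseteq R\qquad(0\le i\le t).\tag{3}$$

**Step 2: the route.** Regard $F$ as an undirected graph, and let $F_1,\dots,F_h$ be its connected components that meet $Q$. Starting from $H$, perform the reversals belonging to these components in their original order. Then perform the $t$ reversals of the current stage. This is the route of $H$.

A reversal changes only the parent sets of its two ends, and whether it is covered depends only on those two sets. For every retained reversal, all earlier reversals sharing a vertex with it are also retained. Its ends therefore have the same parent sets as in the full run, before and after the reversal. This proves claim 1 and shows that all graphs on the route are I-MAPs.

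Redundancy of an arrow depends only on the parent set of its head. Before the last step, every parent set on the route occurs at the same vertex in a minimal I-MAP of the full run, so no arrow is redundant. The last step gives $v$ and $w_t$ the same parents as in the full run, and so creates a redundant arrow. This proves claim 2.

**Step 3: the components give a ladder.** Choose a vertex $x_i\in Q$ of each $F_i$. Number the components so that $x_1,\dots,x_h$ occur in this order among $w_0,\dots,w_t$. Since $x_i\in R$, the component $F_i$ contains an arrow $x_i\to c_i$ with $c_i\in D$, and $H$ contains $c_i\to x_i$. Put $Z_i=\mathrm{Pa}_{H'}(x_i)$. The members of $Z_i$ are also parents of $x_i$ in $H$. By (3), $Z_i\cup\{x_i\}\subseteq Z_j$ for $i<j$. We prove three statements.

*(i) $Z_j\cup\{x_j\}\subseteq\mathrm{Pa}(c_j)$.* For $z\in Z_j$, the graph $H$ contains $z\to x_j\leftarrow c_j$, while $H'$ contains $x_j\to c_j$. So this is not a v-structure, and $z$ is adjacent to $c_j$. As $z\in R$ and $c_j\in D$, we get $z\in\mathrm{Pa}(c_j)$.

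*(ii) For $i<j$, the vertex $c_i$ is adjacent neither to $x_j$ nor to any later vertex of $Q$.* The graph $H$ contains $c_i\to x_i\to x_j$. If $c_i$ and $x_j$ were adjacent, $H$ would contain $c_i\to x_j$. This arrow goes from $D$ to $R$, so it would join $F_i$ to $F_j$, which is impossible. If $c_i$ were adjacent to some $y\in Q$ after $x_j$, then $c_i\to y\leftarrow x_j$ would be a v-structure of $H$. But $H'$ would contain $y\to c_i$, a contradiction.

*(iii) For $i<j$, $\mathrm{Pa}(c_i)\cap\mathrm{Pa}(c_j)\subseteq Z_j$.* Let $y$ be a common parent. By (ii), $y\ne x_j$. The configuration $y\to c_j\leftarrow x_j$ of $H'$ is absent from $H$, so $y$ is adjacent to $x_j$. Suppose $y\notin Z_j$, so that $H'$ contains $x_j\to y$. There are two cases.

- Suppose $H$ also contains $x_j\to y$. Then it contains $c_i\to x_i\to x_j\to y$, and hence $c_i\to y$. By (ii), $c_i\to y\leftarrow x_j$ is a v-structure of $H$. This contradicts the arrow $y\to c_i$ of $H'$.
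- Suppose $H$ contains $y\to x_j$. Then $y\in D$ and $y$ is a vertex of $F_j$. The configuration $y\to x_j\leftarrow x_i$ of $H$ is absent from $H'$, so $y$ is adjacent to $x_i$. The arrow $y\to c_i$ joins different components, so it is not in $F$. Thus $H$ contains $y\to c_i\to x_i$, and hence $y\to x_i$. This arrow goes from $D$ to $R$, so $y$ is also a vertex of $F_i$, a contradiction.

By (i), (iii) and then (ii), for all $i<j$,

$$\mathrm{Pa}(c_i)\cap\mathrm{Pa}(c_j)=\mathrm{Pa}(c_i)\cap Z_j=\mathrm{Pa}(c_i)\cap Z_{i+1}=:S_i.$$

Moreover $Z_i\cup\{x_i\}\subseteq S_i\subseteq Z_{i+1}$ and $x_{i+1}\notin Z_{i+1}$. The sets $S_i$ are therefore nonempty and strictly increasing, and $(c_1,\dots,c_h)$ is a ladder.

**Step 4: describing one component.** Fix $i$, and let $B$ be the set of vertices of $F_i$ that lie in $D$.

If two arrows of $F_i$ share a vertex $y\in R$, their heads are both parents of $y$ in $H$ and both children of $y$ in $H'$. The heads are therefore adjacent. Since $F_i$ is connected and has no arrow inside $R$, it follows that $G^*[B]$ is connected.

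All vertices of $F_i$ lie in one chain component of $[H]$. By (F4), no arrow of $G^*[B]$ lies in a v-structure of $H'$. Since $H'$ and $G^*$ have the same arrows incident to $D$, no such arrow lies in a v-structure of $G^*$ either. Their heads are thus loose, and $B$ is contained in the patch $C=C(c_i)$.

A connected DAG without v-structures has a unique source, because a shortest path between two sources would contain a v-structure. Let $r$ be the source of $G^*[B]$. Every vertex of $B\setminus\{r\}$ is loose. Split $F_i$ into the arrows pointing into $r$, with set of tails $U$, and the remaining arrows $F_i^\circ$. Since $r$ has no parent in $B$, we have $U\subseteq R$.

*Given $r$, there are at most $m(C)$ possibilities for $F_i^\circ$.* Its arrows point into loose vertices of $C$, which gives the bound $2^{e(C)}$. Now let $C$ be a tree patch. Each vertex of $B\setminus\{r\}$ has a single parent, which lies in $B$. So $F_i^\circ$ is a subtree of $G^*[B]$ containing $r$, possibly with no arrows. Two arrows of $F_i^\circ$ with a common tail would have nonadjacent heads, and would give a v-structure of $H$ absent from $H'$. Hence $F_i^\circ$ is a directed path starting at $r$, and it is determined by its last vertex.

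*The set $U$ is determined by $r$, $|U|$ and the arrows of $H$ within $R$.* This is clear if $U$ is empty. Otherwise let $y\in U$ and $z\in\mathrm{Pa}(r)\setminus U$. The graph $H'$ contains $z\to r\leftarrow y$, while $H$ contains $z\to r\to y$. So $z$ and $y$ are adjacent, and $H$ contains $z\to y$. If $z$ were in $D$, this arrow would put $z$ in $B$, although $r$ has no parent in $B$. Thus $\mathrm{Pa}(r)\subseteq R$, and $U$ consists of the last $|U|$ vertices in any topological order of $H[\mathrm{Pa}(r)]$.

Given $c_i$, the triple $(r,|U|,F_i^\circ)$ has at most $\omega(C(c_i))$ possible values.

**Step 5: decoding.** Let $Y$ lie on the route of $H$. Its code consists of:

- the ladder $(c_1,\dots,c_h)$;
- the triple of Step 4 for each component;
- the pair $(v,w_1)$ if a reversal of the final stage has been performed, and a blank otherwise.

There are at most $(p(p-1)+1)N$ codes. We show that $Y$, the code and $G^*$ determine $H$.

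Suppose $j\ge1$ reversals of the final stage have been performed. Then $\mathrm{Pa}_Y(v)=Z\cup\{w_1,\dots,w_j\}$. By (3), the vertices $w_2,\dots,w_j$ are exactly the parents of $v$ in $Y$ that are children of $w_1$. So we can undo these reversals. Call the result $Y'$, and put $Y'=Y$ if the code has a blank.

The graph $Y'$ differs from $H$ only on edges of $F_1\cup\dots\cup F_h$, so it agrees with $H$ on $R$. For each component with $|U|>0$, we read $U$ from $Y'[\mathrm{Pa}(r)]$. This recovers every $F_i$. Directing all their edges opposite to $G^*$ turns $Y'$ into $H$. This proves claim 3. ∎

### B.4. Proof of Theorem 3.2

First suppose $\phi=1$. For $f:\Omega\to\mathbb R$, write

$$\|f\|^2=\sum_{H\in\Omega}\psi(H)f(H)^2,\qquad \mathcal E(f)=\sum_{\{H,H'\}}\min\{\psi(H),\psi(H')\}\,\big(f(H)-f(H')\big)^2,$$

where the second sum runs over unordered pairs of neighbors.

**Paths.** For each $H\in\Omega\setminus[G^*]$ we choose a path of the chain starting at $H$. It consists of a *flat part*, on which $\psi=\psi(H)$, followed by one step to a state $g(H)$ with $\psi(g(H))\ge K\psi(H)$.

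For the minimal I-MAP walk, the flat part is $Y_0,\dots,Y_{k-1}$ from Lemma 4.2, and $g(H)$ is $Y_k$ pruned. These are moves of the walk, since no other directed path joins the ends of a covered arrow. A covered reversal exchanges the indegrees of its ends, so $Y_k$ has indegree at most $d^*$ and Assumption 3.1(c) applies.

For structure MCMC there are three cases.

- If $H$ is a minimal I-MAP, the flat part is its whole route, and the last step deletes a redundant arrow of $Y_k$.
- If $H$ is a nonminimal I-MAP, the flat part is $H$ alone, and the step deletes a redundant arrow.
- If $H$ is not an I-MAP, then by (F1) and composition there are a vertex $j$ and a nondescendant $i\notin\mathrm{Pa}_H(j)$ that are dependent given $\mathrm{Pa}_H(j)$. The flat part is $H$ alone, and the step adds $i\to j$. Assumption 3.1(d) applies.

Each path is simple and has at most $p^2$ steps. By Lemma 4.2, each state lies in at most $(p^2-p+1)N+1\le p^2N$ flat parts. This has two consequences.

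First, every edge on the path of $H$ has coefficient $\psi(H)$ in $\mathcal E$, and any endpoint of least weight lies in the flat part. Each edge is therefore used by at most $p^2N$ paths. By the Cauchy–Schwarz inequality,

$$\sum_{H\notin[G^*]}\psi(H)\big(f(H)-f(g(H))\big)^2\le p^4N\,\mathcal E(f).\tag{4}$$

Second, each state has at most $p^2$ neighbors, and hence at most $p^4N$ preimages under $g$. Thus

$$\sum_{H\notin[G^*]}\psi(H)f(g(H))^2\le\frac{p^4N}{K}\|f\|^2\le\tfrac14\|f\|^2.\tag{5}$$

Taking $f=1$ in (5) gives the bound on $\mu(\Omega\setminus[G^*])$.

**The true class.** On $[G^*]$ the weight $\psi$ is constant, and both chains can make every covered reversal. By (F3) and (F4), the graph of these moves is a Cartesian product with one factor for each chain component. Each factor is connected and has diameter at most $p^2$.

The arrows of a chain component lie in no v-structure, so they belong to a single patch $C$. The corresponding factor has at most $m(C)\le N$ vertices. For a tree patch this holds because an orientation of a tree without v-structures is determined by its source.

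On a connected graph with $m$ vertices and diameter $\delta$, every $f$ satisfies

$$\sum_x(f(x)-\bar f)^2\le m\delta\sum_{\text{edges }\{x,y\}}(f(x)-f(y))^2.$$

To see this, replace the mean $\bar f$ by the value at a fixed vertex and apply Cauchy–Schwarz along shortest paths. The Laplacian gap of a Cartesian product is the least gap of its factors. So if $f$ has mean zero on $[G^*]$,

$$\sum_{H\in[G^*]}\psi(H)f(H)^2\le p^2N\,\mathcal E(f).\tag{6}$$

**Conclusion.** Shift $f$ to have mean zero on $[G^*]$. Combining (4)–(6) with $(a+b)^2\le2a^2+2b^2$ gives

$$\|f\|^2\le p^2N\,\mathcal E(f)+2p^4N\,\mathcal E(f)+\tfrac12\|f\|^2.$$

Hence $\min_c\|f-c\|^2\le5p^4N\,\mathcal E(f)$ for every $f$. Up to the same normalizing constant, the left side is the variance under $\mu$ and $\mathcal E/(2p^2)$ is the Dirichlet form of the chain. Therefore $t_{\rm rel}\le10p^6N$.

Replacing $\psi$ by $\psi\phi$ multiplies $\min_c\|f-c\|^2$ by at most $W$ and does not decrease $\mathcal E$. It also multiplies the probability of any set by at most $W$. This gives the general case. ∎

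### B.5. Proof of Theorem 3.3

Let $p$ be large and put $b=\min\{p,\lceil10q^{-2}\log p\rceil\}$, so that $b\ge\log p$. Call the vertices in $[b]$ *early* and the others *late*. Steps 1 and 2 are vacuous when $b=p$. Parent sets of different vertices are independent.

**Step 1: no late vertex is loose.** A union bound over the parent that is adjacent to all the others gives

$$\mathbb P(j\text{ is loose})\le(j-1)\,q\,\big(1-q(1-q)\big)^{j-2}\le p\,e^{-q(j-2)/2}.$$

For late $j$ this is at most $p^{-8}$. So with probability at least $1-p^{-7}$, every late vertex is a patch by itself and all other patches lie in $[b]$.

**Step 2: a ladder has at most two late vertices.** Three late vertices $c,c',c''$, in ladder order, would satisfy $\mathrm{Pa}(c)\cap\mathrm{Pa}(c')=\mathrm{Pa}(c)\cap\mathrm{Pa}(c'')$. Each early vertex independently violates this equality with probability $2q^2(1-q)\ge q^2$. Such a triple therefore exists with probability at most $p^3e^{-q^2b}\le p^{-7}$.

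**Step 3: non-tree patches are small.** We show that the expected total number of arrows in non-tree patches is bounded by an absolute constant.

Call a loose vertex with at least two parents *exceptional*. For $|Y|=d\ge2$ and $y\in Y$, let $E_{j,Y,y}$ be the event that $\mathrm{Pa}(j)=Y$ and $y$ is adjacent to the rest of $Y$. For fixed $d$,

$$\sum_{j,Y,y}\mathbb P(E_{j,Y,y})\le d\,q^{d-1}\sum_{j>d}\binom{j-1}{d}q^d(1-q)^{j-1-d}= d\,q^{d-2},\tag{7}$$

where the last sum runs over all integers $j>d$.

Let $\mathcal T$ be the forest of arrows into vertices of indegree one. Every vertex of a non-tree patch is joined, for some exceptional $j$, to $\{j\}\cup\mathrm{Pa}(j)$ by a path in $\mathcal T$ that meets this set only at its start. The path may have length zero.

A vertex $z\ge2$ has a specified earlier vertex as its only parent with probability $a_z=q(1-q)^{z-2}$. We have $\sum_za_z\le1$, and $(z-1)a_z\le1/2$ because $q\le1/2$. A path in $\mathcal T$ first moves against the arrows and then along them, and its arrows have distinct heads. In the expected number of paths, each step against an arrow contributes a factor at most $1/2$. The part along the arrows visits an increasing sequence of vertices, and contributes at most $\prod_z(1+a_z)\le e$. So the expected number of paths in $\mathcal T$ from a given vertex is at most $2e$.

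This bound persists, conditionally on $E_{j,Y,y}$, for paths that meet $Y\cup\{j\}$ only at their start. Indeed, the event concerns only the parent sets of vertices in $Y\cup\{j\}$. Among these, the path can prescribe only the parent set of its starting vertex, and it then prescribes a single parent outside $Y\cup\{j\}$. If the event requires an arrow into that vertex, the two are incompatible. Otherwise they are independent.

Each vertex is the head of at most one arrow of $\mathcal T$. By (7), the expected number of arrows in non-tree patches is at most

$$\sum_{d\ge2}d\,2^{2-d}\big(d+2e(d+1)\big)=O(1).$$

By Markov's inequality, there are at most $\log\log p$ such arrows with probability $1-O(1/\log\log p)$. On this event and that of Step 1, every patch has $m(C)\le b$. Thus $\omega(C(c))\le b^3$ for early $c$, and $\omega(C(c))\le p$ for late $c$.

**Step 4: early ladders.** Let $X$ be the sum of $b^{3h}$ over all ladders $(c_1,\dots,c_h)$ of early vertices. For $h\ge2$, choose $y_i\in S_i\setminus S_{i-1}$ for each $i<h$, with $S_0=\emptyset$. The $y_i$ are distinct and early, and all arrows $y_i\to c_j$ with $j\ge i$ are present. There are $h(h+1)/2-1\ge h^2/2$ of these arrows. With $\ell=\log(1/q)\ge\log2$, completing the square gives

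$$\mathbb EX\le1+b^4+\sum_{h\ge2}b^{5h}q^{h^2/2}\le1+b^4+O(1)\exp\!\Big(\frac{25(\log b)^2}{2\ell}\Big).$$

Put $L=\log\log p+3$, so that $\log b\le\min\{\log p,\,2\ell+L\}$. If $\ell\ge L^2$, then $(\log b)^2/\ell\le(2+1/L)\log p$. If $\ell<L^2$, then $(\log b)^2/\ell=O(L^4)=o(\log p)$. Hence $\mathbb EX\le p^{25+o(1)}$ uniformly in $q$. For fixed $q$, both $b$ and $\mathbb EX$ are $p^{o(1)}$. With probability at least $1-1/\log p$, we have $X\le(\log p)\,\mathbb EX$.

By Step 2, every ladder arises from an early ladder by inserting at most two late vertices. Each insertion has at most $b+2$ positions and $p$ choices of vertex, and contributes a weight at most $p$. Therefore

$$N\le3(b+2)^2p^4X.$$

This is at most $p^{31+o(1)}$ uniformly in $q$, and at most $p^{4+o(1)}$ for fixed $q$. ∎

### B.6. Proof of Proposition 5.1

All implied constants are absolute. Note that $u\ge\max\{s,\log p\}$, and that (2) gives $n(r^*)^2\ge C_0^2u$. Let $\mathbf X$ be the data matrix and $M=I+\mathbf X^{\top}\mathbf X$.

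**Concentration.** The singular values of an $n\times s$ standard Gaussian matrix lie in $[\sqrt n-\sqrt s-t,\ \sqrt n+\sqrt s+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t=2\sqrt u$ and a union bound over the $\binom ps\le e^u$ sets of $s$ columns. Also $I/n\preceq(\kappa/n)\Sigma\preceq n^{-1/2}\Sigma$.

So with probability at least $1-2e^{-u}$, for every set $A$ of at most $s$ variables, both $(\mathbf X^\top\mathbf X)_{AA}/n$ and $M_{AA}/n$ lie between $(1-\eta)\Sigma_{AA}$ and $(1+\eta)\Sigma_{AA}$. Here $\eta=O(\sqrt{u/n})$, and $\eta\le r^*/16$ if $C_0$ is large. We work on this event.

Schur complements preserve the positive semidefinite order. The same bounds therefore hold for the conditional covariance of $(i,j)$ given $S$ whenever $|S|+2\le s$. Scale the true conditional variances to one. Each entry of this $2\times2$ matrix then has error at most $\eta$, so the partial correlation has error at most $2\eta/(1-\eta)\le4\eta$. In particular, all CI tests on at most $s$ variables are correct.

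**Bayes factors.** The BGe likelihood is constant on equivalence classes. Its factor for a vertex $j$ with parent set $S$ is

$$\pi^{-n/2}\,\frac{\Gamma\big((n+|S|+3)/2\big)}{\Gamma\big((|S|+3)/2\big)}\,(\det M_{SS})^{-1/2}\,M_{jj\cdot S}^{-(n+|S|+3)/2},$$

where $M_{jj\cdot S}$ is the Schur complement. Let $H^+$ arise from $H$ by adding $i\to j$, where $S=\mathrm{Pa}_H(j)$ and $|S|+2\le s$. Let $\tilde\rho$ be the partial correlation of $i,j$ given $S$, computed from $M$. Adding $i$ multiplies $\det M_{SS}$ by $M_{ii\cdot S}$, and multiplies $M_{jj\cdot S}$ by $1-\tilde\rho^2$.

In $\log(\psi(H^+)/\psi(H))$, the gamma functions contribute $\frac12\log n+O(\log p)$, because $\Gamma(x+\frac12)/\Gamma(x)\asymp\sqrt x$ for $x\ge1$. The term $-\frac12\log(M_{ii\cdot S}M_{jj\cdot S})$ equals $-\log n+O(\log 2\kappa)$. Hence

$$\log\frac{\psi(H^+)}{\psi(H)}=-\lambda+O(\log(p\kappa))+\frac{n+|S|+4}{2}\log\frac1{1-\tilde\rho^2}.\tag{8}$$

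If $i\perp j\mid S$, then $|\tilde\rho|\le4\eta$ and the last term is $O(u)$. Otherwise $|\tilde\rho|\ge r^*/2$ and the last term is at least $n(r^*)^2/8$. For large $C_0$, condition (2) makes (8) at most $-\log K$ in the first case and at least $\log K$ in the second. This verifies Assumptions 3.1 for the relevant chain.

**Starting mass.** The last term of (8) is nonnegative, so deleting an arrow multiplies $\psi$ by at most $e^{2\lambda}$. By Lemma 2.1 and Algorithm 1, any I-MAP $H\in\Omega$ is turned into $G^*$ by covered reversals and at most $p^2/2$ deletions. If $H$ is minimal, all indegrees along the way are at most $d^*$, so (8) applies with either choice of $s$. Thus $\psi(G^*)\le e^{p^2\lambda}\psi(H)$.

By (5) with $f=1$, the total $\psi$-weight of $\Omega$ is at most $\frac43|[G^*]|\,\psi(G^*)\le2\,p!\,\psi(G^*)$. Therefore

$$\log\frac1{\mu(H)}\le p^2\lambda+\log(2\,p!\,W)\le2p^2\lambda+\log W.$$

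Finally, let $s=p$. Any DAG can be extended to a complete DAG, which is an I-MAP, by at most $p^2/2$ additions. We have $1-\tilde\rho^2=M_{jj\cdot S\cup\{i\}}/M_{jj\cdot S}\ge1/(4\kappa^2)$. By (8), each addition raises $\log\psi$ by at most $O(n\log2\kappa)$. Since $\lambda\le n$, the last claim follows. ∎
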